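\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\us}{{\underline{s}}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the Boltzmann law in optimizing systems\\ with log-concave disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marsili, Mastromatteo and Roudi argued that the known variables of a system which optimizes a partly unknown function follow a Boltzmann law. Their derivation takes the unknown part to be independent from one configuration to another. We replace independence by two assumptions that allow strong interactions of any order: the unknown part has a log-concave law, and this law is invariant under spin flips. The system chooses among $L$ alternatives, placed at random among the $2^n$ known states, whose known values span a bounded multiple of an explicit deterministic temperature. We prove that the Boltzmann law holds to any fixed accuracy in total variation, except for a bounded number of doublings of $L$ each time the temperature halves. For the Sherrington--Kirkpatrick, mixed $p$-spin and Edwards--Anderson models with Gaussian couplings and a positive fraction of known spins (connected, in the last case), there are no exceptions: the law holds whenever $L\to\infty$ with $L\le 2^{(1-\epsilon)n}$. In this whole range the best energies have, up to a common random shift, the Poisson statistics of the Random Energy Model. For these models and known values that are logarithmic in the rank, predictability changes where the Boltzmann weights follow Zipf's law.
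\end{abstract}

\section{Introduction}

A person who chooses a city, or a species that adapts to its habitat, is not in contact with a heat bath. Still, such outcomes are routinely described by Boltzmann weights, known in economics as the Logit model~\cite{McFadden}. Marsili, Mastromatteo and Roudi~\cite{MMR} proposed a reason. The system optimizes over many variables that the modeler does not see, and the optimum over these variables acts on the visible ones as a noise. If that noise has the Gumbel distribution, the visible variables obey the Boltzmann law. Their account of when models are predictive rests on this step. So does their reading of log-frequencies as values of the objective function, which led to the theory of relevance~\cite{MR}.

The Gumbel distribution is obtained in Ref.~\cite{MMR}, and in the later work~\cite{Marsili}, by treating the unknown part as a Random Energy Model (REM)~\cite{Derrida}. Classical extreme value theory tolerates weak dependence~\cite{LLR}. A system of interacting variables is far from this situation, since changing one variable leaves most of the interactions untouched. Under strong dependence the maximum need not be Gumbel (see~\cite{LLR,LM}), and finding its law is a hard problem that is solved one model at a time, as in Ref.~\cite{SZ}. Moreover, the noises felt by different visible states are themselves dependent. Is the Boltzmann law then a property of optimizing systems, or only of the REM?

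We show that it holds in great generality, and that this can be proved without knowing the law of the maximum. Convexity and symmetry take the place of independence. The price is that the alternatives open to the system must be many, and placed at random among the visible states.

The closest earlier work has no hidden variables. Following the local REM conjecture of Bauke and Mertens~\cite{BM}, Ben Arous, Gayrard and Kuptsov~\cite{BGK} proposed that the extreme energies of $L$ randomly selected configurations of a spin glass behave as in the REM. For Gaussian $p$-spin models on $N$ spins, $p\ge2$, they proved this when $\log L=o(N)$. They also showed that, with the deterministic normalization of the REM, it breaks down for the Sherrington--Kirkpatrick (SK) model when $\log L$ becomes proportional to $N$. Exponentially large $L$ has been treated for energies that are linear in the spins~\cite{CF,Franchini}. We obtain Poisson statistics, with a random center and a deterministic scale, for all $L\to\infty$ up to $2^{(1-\epsilon)n}$, where $n$ is the number of visible spins. This covers mean field and short range Gaussian spin glasses, also when a finite fraction of their spins is optimized out.

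Section 2 defines the temperature and states the two main theorems. Section 3 proves the first one, which applies to every log-concave landscape with spin flip symmetry and allows a few exceptional scales of $L$. The second one, proved in the Appendix, removes the exceptions when the landscape has a suitable Gaussian part. Section 4 turns to spin glasses, to landscapes that are independent across visible states, and to predictability.

\section{The setup}

As in Ref.~\cite{MMR}, a configuration $\vec s=(\us,\bar s)\in\{\pm1\}^N$ consists of $n\ge1$ known variables $\us$ and $N-n\ge0$ unknown ones $\bar s$. The unknown part of the objective function is a random vector $v=(v(\vec s))_{\vec s}$, which we call the landscape. It is {\em admissible} if
\begin{enumerate}
\item[{\em i)}] its law is log-concave, that is, $P(\lambda B+(1-\lambda)B')\ge P(B)^\lambda P(B')^{1-\lambda}$ for closed sets $B,B'$ and $0<\lambda<1$;
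\item[{\em ii)}] its law is unchanged by each flip $s_i\to-s_i$.
\end{enumerate}
Log-concavity holds for every log-concave density, and it is preserved by products and linear maps~\cite{Prekopa,Borell}. Hence the following landscapes are admissible.
\begin{itemize}
\item Independent values $v(\vec s)$ with a common log-concave density, for instance proportional to $e^{-|v|^\gamma}$ with $\gamma\ge1$. This is the thin tailed case of Ref.~\cite{MMR}.
\item Any spin glass $v(\vec s)=\sum_{I}J_I\prod_{i\in I}s_i$ whose couplings are independent, symmetric and log-concave. The interaction graph, the orders $|I|$ and the variances are arbitrary.
\end{itemize}
Once the unknown variables have been optimized, the state $\us$ receives the contribution
\[
V(\us)=\max_{\bar s}v(\us,\bar s).
\]

The system has a finite list of alternatives $j=1,2,\ldots$, which we call the {\em menu}. Alternative $j$ has a known value $u_j$ and sits at a state $\us^{(j)}$. These states are drawn uniformly and independently, and are then kept fixed. The system picks
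\[
j^*={\rm arg}\max_j\left[u_j+V(\us^{(j)})\right],
\]
with ties broken by any rule. Each observation of the system comes with a new draw of $v$. So the distribution that an experiment samples is
\[
p_j=P\{j^*=j\mid \us^{(1)},\us^{(2)},\ldots\}.
\]

\subsection{The temperature}

Let $\langle\cdot\rangle$ denote the uniform average over $\us$, and set
\[
R(t)=\big\langle (V(\us)-t)_+\big\rangle .
\]
This random function is convex. It decreases strictly from $+\infty$ until it vanishes at $\max V$. For $\ell\in\mathbb R$, define a random threshold $\tau(\ell)$ and two deterministic quantities by
\begin{equation}
R(\tau(\ell))=e^{-\ell},\qquad \Pi(\ell)=P\{V(\us)\ge\tau(\ell)\},\qquad \beta(\ell)=e^{\ell}\,\Pi(\ell).
\end{equation}
By symmetry, $\Pi$ does not depend on $\us$.\footnote{Thresholds of this form are the reservation values of search theory~\cite{Weitzman} and the shortfall risk measures of Ref.~\cite{FS}. Unlike quantiles, they are convex functions of $V$, and this is why we use them.} We shall see that $\Pi$ is continuous. It decreases from $1$ to $\Pi_\infty=P\{V(\us)=\max V\}\ge2^{-n}$.

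For an integer $L\ge2$ with $1/L>\Pi_\infty$, let $\ell_L$ be the smallest solution of $\Pi(\ell)=1/L$, and put
\begin{equation}
\tau_L=\tau(\ell_L),\qquad T_L=1/\beta(\ell_L)=Le^{-\ell_L}.
\end{equation}
Thus $T_L$ is the mean excess of $V$ over a threshold that one state in $L$ reaches on average. Multiplying $v$ by a positive constant multiplies $T_L$ by the same constant. If $1/L\le\Pi_\infty$ we set $T_L=0$.

\subsection{Gibbs distribution on the alternatives}

Suppose $T_L>0$ and fix $A>0$. We consider known values such that
\begin{equation}\label{class}
|u_j|\le A\,T_L,\qquad \sum_j e^{u_j/T_L}=L .
\end{equation}
Any $L$ numbers in an interval of length $AT_L$ satisfy Eq.~(\ref{class}) after a common shift, which does not affect the choice. The error of the Boltzmann law is
\[
\mathcal E_A(L)=\sup_u\; E\sum_j|p_j-\pi_j|,\qquad \pi_j=\frac{e^{u_j/T_L}}{\sum_i e^{u_i/T_L}} .
\]
The supremum is over all $u$ obeying Eq.~(\ref{class}), and the expectation is over the menu. Note that the absolute value is taken before this expectation. A small error therefore means that the law holds for a typical fixed menu. We call an interval $[2^k,2^{k+1})$ of values of $L$ an {\em octave}.

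\begin{theorem}\label{main}
For all $\epsilon,A>0$ there is a constant $C(\epsilon,A)$ with the following property. For every admissible landscape, with any $n$ and $N$, and for every $\theta>0$, the integers $L$ such that
\[
\theta\le T_L<2\theta\qquad\mbox{and}\qquad \mathcal E_A(L)>\epsilon
\]
lie in at most $C(\epsilon,A)$ octaves. Furthermore $T_{L'}\le2e^3T_L$ for all $L'\ge L$, and
\begin{equation}\label{cool}
T_{L'}\le\Big(1+\frac{2}{\log(L'/L)-5}\Big)T_L\qquad\mbox{if }\log(L'/L)>5 .
\end{equation}
\end{theorem}

So the temperature essentially decreases with the number of alternatives, and repeated failures of the Boltzmann law force it to fall geometrically. It can fall very far only if the menu nearly exhausts what the landscape has to offer.

\begin{corollary}\label{dich}
Let $\epsilon,\delta\in(0,1)$ and $A>0$. For an admissible landscape put $\Delta=E[\max V-V(\us)]$. For all $L\ge2$ outside at most $C'(\epsilon,A)\log(2n/\delta)$ octaves, one of the following holds:
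\begin{enumerate}
\item[a)] $T_L>0$ and $\mathcal E_A(L)\le\epsilon$;
\item[b)] with probability at least $1-\epsilon$, one of $L$ random states has $V\ge\max V-\delta\Delta$.
\end{enumerate}
\end{corollary}

Exceptional scales do occur. Take $N=n$ even and $v=X_1(s_1,\ldots,s_{n/2})+\eta X_2(\us)$, where all values of $X_1$ and $X_2$ are independent standard Gaussians and $\eta$ is very small. Let $L=2^{n/2}$ and $u=0$. The first half of the winning state is then uniform over the roughly $(1-1/e)L$ first halves present in the menu. A fraction $1/e$ of the alternatives share their first half with no other, and each of them wins with probability about $1/[(1-1/e)L]$ instead of $1/L$. The exception marks the point where one level of the landscape is used up.

To rule out such points we consider sequences of pairs made of an admissible landscape and an integer $L$. We call a sequence {\em thermal} if eventually $T_L>0$ and
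\begin{equation}\label{thermal}
\frac{R(\tau_L+yT_L)}{R(\tau_L)}\to e^{-y}\qquad\mbox{in probability, for every }y\in\mathbb R .
\end{equation}

\begin{proposition}\label{prop}
Along a thermal sequence, $\mathcal E_A(L)\to0$ for every $A$. Moreover, the points $(V(\us^{(j)})-\tau_L)/T_L$, $j=1,\ldots,L$, converge in law to the Poisson process of intensity $e^{-y}dy$.
\end{proposition}

\begin{theorem}\label{gauss}
Let $v(\vec s)=v_0(\vec s)+X(\us)$. Here $v_0$ is admissible, and $X$ is an independent centered Gaussian field on the known states, with flip invariant law and variance $\sigma_X^2>0$. Let $c(\us)$ be the correlation coefficient of $X(\us)$ and $X(1,\ldots,1)$. Suppose that, along a sequence and for some fixed $\delta>0$,
\begin{equation}\label{hyp}
T_L/\sigma_X\to0,\qquad L\,2^{-n}\,\#\{\us:\ c(\us)\ge1-\delta\}\to0 .
\end{equation}
Then the sequence is thermal. If $v$ is itself Gaussian, with $\Var\, v(\vec s)=\sigma^2$, the first condition follows from $(\sigma_X^2/\sigma^2)\log L\to\infty$.
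\end{theorem}

\section{Why a temperature exists}

The argument has two parts. Convexity and symmetry imply that the {\em average} tail of $V$, seen from any threshold $\tau(\ell)$, lies below an exponential. A counting identity then shows that this can happen at many thresholds only if the tail of a {\em single} realization is exponential at most of them.

\subsection{A convexity inequality}

A log-concave law has a density on the affine hull of its support~\cite{Borell}. So each event $v(\vec s)=v(\vec s\,')$ has probability zero or one. By flip invariance, the classes of configurations that are tied almost surely are the cosets of a subgroup of $\{\pm1\}^N$. Hence the number $\kappa$ of maximizers of $v(\us,\cdot)$ is almost surely constant. The same is true of the fraction of states that maximize $V$, which therefore equals $\Pi_\infty$.

Log-concavity of the probability of a single choice is classical~\cite{CN}. The event in the next lemma is a union over all hidden configurations, and is not convex in general. Symmetry reduces it to one convex piece.

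\begin{lemma}\label{lc}
Let $Y$ be a convex function of $v$ that is invariant under flips of the unknown variables. Then $y\mapsto P\{V(\us)\ge Y+y\}$ is log-concave for every $\us$.
\end{lemma}

\begin{proof}
Let $B_{\bar s}(y)$ be the set of $v$ such that $v(\us,\bar s)\ge v(\us,\bar s')$ for all $\bar s'$ and $v(\us,\bar s)\ge Y(v)+y$. These conditions are jointly convex in $(v,y)$, so $P(B_{\bar s}(y))$ is log-concave in $y$. By symmetry it does not depend on $\bar s$. Finally, $\sum_{\bar s}P(B_{\bar s}(y))=\kappa\,P\{V(\us)\ge Y+y\}$.
\end{proof}

\begin{lemma}\label{keylemma}
The function $\Pi$ is continuous. With $Z_\ell(y)=e^{\ell}R(\tau(\ell)+y)$,
\begin{equation}\label{key}
E\,Z_\ell(y)\le e^{-\beta(\ell)y}\qquad\mbox{for all }\ell,y\in\mathbb R .
\end{equation}
\end{lemma}

\begin{proof}
Each $V(\us)$ is convex in $v$, so $R(t)$ is jointly convex in $(v,t)$. The convex set $\{(v,t):R(t)\le e^{-\ell}\}$ is the epigraph of $\tau=\tau(\ell)$. So $\tau$ is convex in $v$. It is also flip invariant and $1$-Lipschitz in the sup norm. By symmetry,
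\[
H(y):=E\,R(\tau+y)=\int_y^\infty P\{V(\us)\ge\tau+x\}\,dx .
\]
This is finite, because log-concave laws have finite moments. The integrand is log-concave by Lemma~\ref{lc}, and hence so is $H$, by Pr\'ekopa's theorem on marginals~\cite{Prekopa}.

But $H$ is also convex, and $H(0)=e^{-\ell}>0$. Convexity gives $H'(0^-)\le H'(0^+)$ and log-concavity gives the reverse. Therefore
\[
-H'(0)=P\{V(\us)>\tau\}=P\{V(\us)\ge\tau\}=\Pi(\ell).
\]
Since $\Pi(\ell)=P\{R(V(\us))\le e^{-\ell}\}$, the middle equality says that $\Pi$ has no jumps. Eq.~(\ref{key}) says that the concave function $\log H$ lies below its tangent at $0$.
\end{proof}

We record two consequences. The indicator of $\{V(\us)\ge\tau_L+xT_L\}$ is at most $(V(\us)-\tau_L-(x-1)T_L)_+/T_L$. So, whenever $T_L>0$,
\begin{equation}\label{tail}
P\{V(\us)\ge\tau_L+xT_L\}\le e^{1-x}/L\qquad\mbox{for all }\us\mbox{ and }x\in\mathbb R .
\end{equation}
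Next, let $\ell'=\ell+x$ with $x>1$. If $\tau(\ell')-\tau(\ell)>(x+1)/\beta(\ell)$, then $Z_\ell((x+1)/\beta(\ell))>e^{-x}$. If $\tau(\ell')-\tau(\ell)<(x-1)/\beta(\ell')$, then $Z_{\ell'}(-(x-1)/\beta(\ell'))>e^{x}$. By Eq.~(\ref{key}) and Markov's inequality, each of these events has probability at most $1/e$. With positive probability neither occurs, and so
\begin{equation}\label{mono}
\beta(\ell+x)\ge\frac{x-1}{x+1}\,\beta(\ell).
\end{equation}

\subsection{From exponential tails to the Boltzmann law}

\begin{proof}[Proof of Proposition~\ref{prop}]
Rescale so that $T_L=1$. Write $\tau=\tau_L$ and $Z(y)=LR(\tau+y)$, and let $\nu(t)$ be the fraction of states with $V\ge t$. For $h>0$,
\[
\frac{Z(y)-Z(y+h)}{h}\le L\nu(\tau+y)\le\frac{Z(y-h)-Z(y)}{h}.
\]
Hence Eq.~(\ref{thermal}) gives
\begin{equation}\label{nu}
L\nu(\tau+y)\to e^{-y}\qquad\mbox{in probability.}
\end{equation}
The convergence is locally uniform in $y$, by monotonicity. Since $\nu\le1$, it forces $L\to\infty$. Given $v$, the values $V(\us^{(j)})$ are independent with tail $\nu$, so the Poisson limit follows from Eq.~(\ref{nu}). We also note that $Z(y)\to e^{-y}$ in mean, because $Z\ge0$ and $EZ(y)\le e^{-y}$.

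Take any sequence of vectors $u$ obeying Eq.~(\ref{class}), so that $\pi_j=e^{u_j}/L$. Since $\sum_j|p_j-\pi_j|=2\sum_j\pi_j(1-p_j/\pi_j)_+$, it is enough to show that $\max_jE(1-p_j/\pi_j)_+\to0$. Give the label $1$ to an index that attains this maximum. Fix $h>0$ and define
\[
Y=\max\Big\{\tau-h,\ \max_{i\ge2}\big[u_i+V(\us^{(i)})\big]\Big\},
\]
\[
q(y)=P\{u_1+V(\us^{(1)})+y\ge Y\mid\mbox{menu}\},\qquad Q(y)=\frac{q(y)}{\pi_1e^y}.
\]
For each menu, $Q$ is log-concave by Lemma~\ref{lc}. Eq.~(\ref{tail}) gives $Q\le C_0:=e^{h+2A+1}$.

{\em The mean.} We have $Eq(y)=E\,\nu(Y-u_1-y)$. For $x>-h$, Eqs.~(\ref{class}) and (\ref{nu}) give
\[
P\{Y-\tau<x\mid v\}=\prod_{i\ge2}\big[1-\nu(\tau+x-u_i)\big]\to\exp(-e^{-x})
\]
in probability. So $e^{-(Y-\tau)}$ converges in law to the minimum of $e^h$ and a standard exponential variable. Also $L\nu(Y-u_1-y)\le Z(-h-A-y-1)$, which is uniformly integrable. Using Eq.~(\ref{nu}) again,
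\begin{equation}\label{mean}
EQ(y)\to c_h:=1-\exp(-e^h)\qquad\mbox{for every }y.
\end{equation}

{\em The variance.} Applying the same flips to all states of the menu does not change $q$, so we may fix $\us^{(1)}$. Let $D_i\ge0$ be the increase of $q(y)$ when alternative $i\ge2$ is deleted. It is the probability, given the menu, that $u_i+V(\us^{(i)})$ is the only term in the definition of $Y$ that exceeds $u_1+V(\us^{(1)})+y$.

This event implies $V(\us^{(i)})\ge\tau-h-A$, so $D_i\le e^{h+A+1}/L$ by Eq.~(\ref{tail}). The events for different $i$ are disjoint, and all of them imply $V(\us^{(1)})\ge\tau-h-A-y$. So $\sum_iD_i\le e^{h+A+1+y}/L$. The Efron--Stein inequality~\cite{BLM} gives $\Var\,q(y)\le\sum_iED_i^2$, and hence
\begin{equation}\label{var}
\Var\,Q(y)\le C_0^2\,e^{-y}.
\end{equation}

{\em Removing the bonus.} Eq.~(\ref{var}) is useful only for large $y$. Log-concavity carries it back to any $y_0$, through
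\[
Q(y_0)\,Q(2y-y_0)\le Q(y)^2 .
\]
Apply Eqs.~(\ref{mean}) and (\ref{var}) at $y$ and at $2y-y_0$. Take the limit along the sequence, and then let $y\to\infty$. We find that $(Q(y_0)-c_h)_+\to0$ in probability. Since $Q$ is bounded and its mean tends to $c_h$, it follows that $E|Q(y_0)-c_h|\to0$.

For $y_0<0$, the event defining $q(y_0)$ makes alternative $1$ the unique winner. So $p_1\ge q(y_0)$, and $\limsup E(1-p_1/\pi_1)_+\le1-c_he^{y_0}$. Let $y_0\uparrow0$ and $h\to\infty$.
\end{proof}

\subsection{Most scales are thermal}

\begin{proof}[Proof of Theorem~\ref{main}]
We begin with the bounds on $T_{L'}$, which are trivial if $T_{L'}=0$. For $\ell'\ge\ell$, the monotonicity of $\Pi$ and Eq.~(\ref{mono}) give
\[
\beta(\ell')\ge e^{-3}\beta(\ell'+3)\ge e^{-3}\beta(\ell)/2 .
\]
So $T_{L'}\le2e^3T_L$. Since $\ell_L=\log L-\log T_L$, this implies $\ell_{L'}-\ell_L\ge\log(L'/L)-4$. Eq.~(\ref{cool}) now follows from Eq.~(\ref{mono}).

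Suppose that the first claim fails for some $\epsilon$ and $A$. By rescaling we may take $\theta=1$. Then there is a sequence of landscapes, each with integers $L_1<\cdots<L_m$, such that $m\to\infty$ and
\[
1\le T_{L_i}<2,\qquad \mathcal E_A(L_i)>\epsilon,\qquad \ell_{L_{i+1}}\ge\ell_{L_i}+3 .
\]
The last condition can be arranged because $|\ell_L-\log L|\le\log2$ when $1\le T_L<2$. Put $a=\ell_{L_2}$ and $b=\ell_{L_{m-1}}$. By Eq.~(\ref{mono}), $1/4\le\beta(\ell)\le2$ on $[a,b]$.

For $y>0$ and $\ell\in[a,b]$, we measure how many levels lie within an energy $y$ above and below level $\ell$:
\begin{align*}
F_\ell&=\mbox{length of }\{\ell'\in[\ell,b]:\ \tau(\ell')-\tau(\ell)\le y\},\\
B_\ell&=\mbox{length of }\{\ell'\in[a,\ell]:\ \tau(\ell)-\tau(\ell')\le y\}.
\end{align*}
Both count the same pairs of levels. So, for every realization of $v$,
\begin{equation}\label{count}
\int_a^bF_\ell\,d\ell=\int_a^bB_\ell\,d\ell .
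\end{equation}
By the definition of $\tau$,
\begin{equation}\label{FB}
e^{-F_\ell}=\max\{Z_\ell(y),\,e^{-(b-\ell)}\},\qquad e^{B_\ell}=\min\{Z_\ell(-y),\,e^{\ell-a}\}.
\end{equation}
Let $\phi(x)=e^x-1-x\ge0$, and write $\beta=\beta(\ell)$. Eqs.~(\ref{key}) and (\ref{FB}) give
\begin{align*}
E\,\phi(\beta y-F_\ell)&\le EF_\ell-\beta y+e^{2y-(b-\ell)},\\
E\,\phi(B_\ell-\beta y)&\le\beta y-EB_\ell .
\end{align*}
Call $d(\ell,y)$ the sum of the two left hand sides. When we add and integrate over $\ell$, all terms but one cancel, by Eq.~(\ref{count}). Thus $\int_a^bd(\ell,y)\,d\ell\le e^{2y}$, and
\begin{equation}\label{budget}
\int_a^b\!\int_0^\infty e^{-3y}\,d(\ell,y)\,dy\,d\ell\le1 ,
\end{equation}
however long the interval $[a,b]$ is.

The intervals $[\ell_{L_i},\ell_{L_i}+1]$ with $m/3\le i\le2m/3$ are disjoint. By Eq.~(\ref{budget}), one of them contains a point $\ell$ with $\int_0^\infty e^{-3y}d(\ell,y)dy=O(1/m)$. Let $L$ be the corresponding $L_i$. Along a subsequence, $\beta(\ell)\to\beta_*\in[1/4,2]$ and $d(\ell,y)\to0$ for almost every $y>0$. For such $y$, both $F_\ell$ and $B_\ell$ tend to $\beta_*y$ in probability.

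Since $\ell-a$ and $b-\ell$ diverge, Eq.~(\ref{FB}) shows that $Z_\ell(y)\to e^{-\beta_*y}$ in probability for almost every real $y$. By monotonicity this holds locally uniformly. It follows that $\tau_L-\tau(\ell)-(\ell_L-\ell)/\beta_*\to0$ in probability, and therefore that $Z_{\ell_L}(y)\to e^{-\beta_*y}$. Fatou's lemma and Eq.~(\ref{key}) at $y=\pm1$ now force $1/T_L\to\beta_*$. So the subsequence is thermal. By Proposition~\ref{prop}, this contradicts $\mathcal E_A(L)>\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dich}]
If $T_2>0$, then $R(V(\us))>T_2/2$ with probability $1/2$. Since $R(V(\us))\le\max V-V(\us)$, we get $T_2\le4\Delta$. Hence $T_L\le8e^3\Delta$ for all $L$.

Let $L_0$ be the first $L\ge2$ with $T_L\le\epsilon\delta\Delta/(2n)$. For $L<L_0$ the temperature spans a ratio of order at most $n/(\epsilon\delta)$. By Theorem~\ref{main}, {\em a)} holds for these $L$ outside $O(\log(2n/\delta))$ octaves.

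Suppose that $T=T_{L_0}>0$, and write $\tau=\tau_{L_0}$. We have $\max V-\tau\le y+2^nR(\tau+y)$ for every $y$. Taking $y=T\log(2^n/L_0)$ in Eq.~(\ref{key}) gives
\[
E[\max V-\tau]\le T\left[\log(2^n/L_0)+1\right]\le nT .
\]
So, with probability at least $1-\epsilon/2$, we have $0<\max V-\tau\le2nT/\epsilon\le\delta\Delta$. On this event the fraction of states above $\tau$ is at least $R(\tau)/(\max V-\tau)\ge\epsilon/(2nL_0)$. If instead $T_{L_0}=0$, the fraction of states that attain $\max V$ is $\Pi_\infty\ge1/L_0$.

In both cases {\em b)} holds for $L\ge(2n/\epsilon)\log(2/\epsilon)\,L_0$. The remaining values of $L$ fill $O(\log 2n)$ octaves.
\end{proof}

\section{Applications}

What do these results say about specific systems?

\subsection{Spin glasses}

The mixed $p$-spin model is
\[
v(\vec s)=\sum_{p\ge1}\gamma_pN^{-(p-1)/2}\sum_{i_1,\ldots,i_p}J_{i_1\ldots i_p}s_{i_1}\cdots s_{i_p},
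\]
with independent standard Gaussian couplings and a fixed function $\xi(x)=\sum_p\gamma_p^2x^p$ such that $0<\xi(1)<\infty$. The SK model is the case $\xi(x)\propto x^2$. The Edwards--Anderson model is $v(\vec s)=\sum J_{ij}s_is_j$, with independent standard Gaussian couplings on the edges of a graph of bounded degree.

\begin{corollary}\label{sg}
Fix $f_0,\epsilon>0$ and let $N\to\infty$ with $f_0N\le n\le N$. Take a mixed $p$-spin model, or an Edwards--Anderson model in which the known spins form a connected subgraph. Then every sequence with $L\to\infty$ and $L\le2^{(1-\epsilon)n}$ is thermal. In particular, the Boltzmann law and the Poisson limit of Proposition~\ref{prop} hold.
\end{corollary}

\begin{proof}
Let $X$ be the sum of the terms whose indices all refer to known spins. In both models $\sigma_X^2/\sigma^2$ stays bounded away from zero. So only the second condition in Eq.~(\ref{hyp}) needs to be checked.

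In the $p$-spin model, $c(\us)=\xi(fx)/\xi(f)\le|x|$, where $f=n/N$ and $x=\frac1n\sum_{i\le n}s_i$. In the Edwards--Anderson model with degrees at most $k$, the inequality $c(\us)\ge1-\delta$ implies that $s_i\ne s_j$ on at most $\delta kn/4$ edges of a fixed spanning tree of the known spins. In either case, for small $\delta$ and large $n$, at most $2^{\epsilon n/2}$ states have $c(\us)\ge1-\delta$.
\end{proof}

The proof needs no information on the phase of the model. It applies equally to energies at which replica symmetry is broken, and to short range models whose low temperature structure is not understood.

\subsection{Independent hidden landscapes}

In Ref.~\cite{MMR} all $2^n$ states are available, and their landscapes are independent. If we keep this independence, no random menu is needed, and the REM attached to each state can be replaced by any Gaussian spin glass.

\begin{proposition}
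Let the fields $v(\us,\cdot)$ be independent copies of a Gaussian field with positive variance and flip invariant law, which may depend on $n$ in any way. There is $T>0$, depending on this field and on $n$, such that for every fixed $A$
\[
\sup_u\sum_{\us}\Big|P\{\us\mbox{ maximizes }u+V\}-\frac{e^{u_{\us}/T}}{\sum_{\us'}e^{u_{\us'}/T}}\Big|\to0\qquad\mbox{as }n\to\infty .
\]
The supremum is over all $u$ with $\max u-\min u\le AT$.
\end{proposition}

\begin{proof}
The function $\Lambda(t)=-\log P\{V(\us)\ge t\}$ is convex, by Lemma~\ref{lc} with $Y=0$. Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality~\cite{Ehrhard} states that $\Phi^{-1}$ of a Gaussian measure is concave under convex combinations of convex sets. So $\psi(t)=\Phi^{-1}(P\{V(\us)\le t\})$ is concave.

We have $\Lambda=\Lambda_0\circ\psi$, with $\Lambda_0=-\log(1-\Phi)$. Using right derivatives, for $t<t'$ with $\psi(t)$ finite,
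\[
\Lambda'(t)\le\Lambda'(t')\le\Lambda'(t)\,\frac{\Lambda_0'(\psi(t'))}{\Lambda_0'(\psi(t))}.
\]
Since $\Lambda_0'(x)\sim\sqrt{2\Lambda_0(x)}$ as $x\to\infty$, the last ratio tends to one uniformly on any window where $\Lambda=n\log2+O(1)$. Define $t_n$ by $\Lambda(t_n)=n\log2$, and put $T=1/\Lambda'(t_n)$. Then $2^ne^{-\Lambda(t_n+yT)}\to e^{-y}$, locally uniformly in $y$.

Shift $u$ so that $\sum e^{u_{\us}/T}=2^n$. Pick any $\us$, and let $Y$ be the maximum of $u+V$ over the other states. Then $e^{-(Y-t_n)/T}$ converges in law to a standard exponential variable. The probability that $\us$ wins is $Ee^{-\Lambda(Y-u_{\us})}$. By Fatou's lemma it is at least $(1-o(1))2^{-n}e^{u_{\us}/T}$. This holds along every choice of $u$ and $\us$, hence uniformly. The claim follows because both distributions sum to one.
\end{proof}

\subsection{Predictability and Zipf's law}

A model ranks the alternatives by their known values. It is predictive at scale $L$ if the actual choice is found among its first $L$ candidates. Consider values $u_j=-\theta\log j$, which is how the leading levels of a REM fall off with their rank.

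\begin{corollary}\label{pred}
Along a thermal sequence, take a menu of $L'$ alternatives, with $L'/L\to\infty$ and $u_j=-\theta\log j$. Suppose that $\theta/T_L\to\alpha\in(0,\infty)$. Then, in probability over the landscape and the menu,
\[
j^*/L\to0\quad\mbox{if }\alpha>1,\qquad\qquad j^*/L\to\infty\quad\mbox{if }\alpha<1 .
\]
\end{corollary}

\begin{proof}
Rescale so that $T_L=1$, and shift $u$ so that $u_j=\theta\log(L/j)$. Fix $r>0$. Let $I=(r,\infty)$ if $\alpha>1$, and $I=(0,r)$ if $\alpha<1$. By Eq.~(\ref{tail}), the probability that some $j$ with $j/L\in I$ has $u_j+V(\us^{(j)})\ge\tau_L+x$ is asymptotically at most $e^{1-x}\int_Iw^{-\alpha}dw$. The integral is finite, so this is small for large $x$.

Let $I'\subset(0,\infty)$ be a compact interval disjoint from $I$. By Eq.~(\ref{nu}), the probability that no $j$ with $j/L\in I'$ reaches $\tau_L+x$ tends to $\exp(-e^{-x}\int_{I'}w^{-\alpha}dw)$. This integral can be made as large as we wish. Hence $P\{j^*/L\in I\}\to0$.
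\end{proof}

The Boltzmann weights are proportional to $j^{-\theta/T_L}$, so the two regimes meet where these weights follow Zipf's law. In the Gaussian example of Ref.~\cite{MMR}, with known part of variance $\sigma_u^2$, one has $\theta=\sigma_u/\sqrt{2n\log2}$, and the temperature is $1/\sqrt{2(N-n)\log2}$. The condition $\alpha>1$ then reads $n/N<\sigma_u^2/(1+\sigma_u^2)$, which is the threshold found there. Corollary~\ref{pred} shows that the same comparison of two energy scales decides predictability for all the models of Corollary~\ref{sg}.

\section{Discussion}

The Boltzmann law of an optimizing system does not require a limit theorem for its hidden optimum. It follows from Eq.~(\ref{key}), which expresses convexity and symmetry, and from Eq.~(\ref{count}), which only counts pairs of levels. The temperature that emerges is the same for almost all realizations of the unknown part. This is what inference needs: a sample from the system can be coupled to a sample from one Boltzmann distribution so that the two differ, on average, in a fraction at most $\mathcal E_A(L)/2$ of their points.

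The results have definite limits. Theorems~\ref{main} and \ref{gauss} concern known values that are assigned independently of where the alternatives sit. Some such condition is necessary: if the landscape contains a very strong random field on $s_1$, a small bonus for $s_1=+1$ has almost no effect. They also concern many alternatives of comparable weight. The choice between two alternatives depends on the whole law of the noise, and already for $N=n=1$ with a Gaussian field it is not a Logit. Discrete couplings and the stretched exponential tails ($\gamma<1$) of Ref.~\cite{MMR} are not log-concave, and are not covered. Finally, the constant in Theorem~\ref{main} comes from a compactness argument, and we have not estimated it.

The dependence of $T_L$ on the number of unknown variables is left to the model. For short range systems, deciding whether more unknowns lower the temperature, as they do in the REM, seems to us the natural next question.

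\appendix

\section{When are there no exceptional scales? The Gaussian case}

Here we prove Theorem~\ref{gauss}. The idea is to resample a small part of the disorder, as in the study of competing particle systems and of extremal processes~\cite{RA,BL}. This makes $R$ nearly log-convex, whereas its mean is log-concave. We use two standard facts~\cite{BLM} about a standard Gaussian vector $g$ and an $a$-Lipschitz function $G$:
\[
\Var\,G(g)\le E|\nabla G(g)|^2\le a^2,\qquad Ee^{\lambda(G-EG)}\le e^{\lambda^2a^2/2}.
\]

We may assume $\delta\le1$. Two configurations can be tied almost surely only if $X$ takes the same value on both. So $\Pi_\infty\le2^{-n}\#\{c=1\}$, and Eq.~(\ref{hyp}) gives $T_L>0$ eventually. Rescale so that $T_L=1$. Write $\tau=\tau_L$ and $Z(y)=LR(\tau+y)$, and let $o_P(1)$ denote terms that vanish in probability. It is enough to prove that, for each fixed $y$,
\begin{equation}\label{convex}
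Z(y)Z(-y)\ge1-o_P(1).
\end{equation}
Indeed, the variables $W_\pm=e^{\pm y}Z(\pm y)$ have mean at most one, by Eq.~(\ref{key}). Then Eq.~(\ref{convex}) implies that $\sqrt{W_+W_-}\to1$ in mean and that $E(\sqrt{W_+}-\sqrt{W_-})^2\to0$. So $W_\pm\to1$ in probability, which is Eq.~(\ref{thermal}).

{\em Splitting off a Gaussian part.} Fix $a>0$. Since $\sigma_X\to\infty$, we can write
\[
V(\us)=V_0(\us)+e_{\us}\cdot g .
\]
Here $g$ is a standard Gaussian vector independent of $V_0$, the vectors $e_{\us}$ have length $a$, and the field $e_{\us}\cdot g$ has the same correlation coefficients as $X$. The threshold $\tau$ is $a$-Lipschitz in $g$. Hence $\Var(\tau\mid V_0)\le a^2$. Put $\tau_0=E[\tau\mid V_0]$ and $R_0(t)=\langle(V_0-t)_+\rangle$.

For each $\us$, the event $\{e_{\us}\cdot g\ge0,\ \tau\le\tau_0+2a\}$ has conditional probability at least $1/4$ given $V_0$. On it, $V(\us)-\tau\ge V_0(\us)-\tau_0-2a$. So Eq.~(\ref{key}) yields
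\begin{equation}\label{R0}
L\,ER_0(\tau_0+x)\le4e^{2a-x}\qquad\mbox{for all }x .
\end{equation}
Fix $h>|y|$ and define the positive weights
\[
w(\us)=P\{V(\us)>\tau_0-h\mid V_0\}^{1/2}.
\]
Let $\zeta$ be an independent standard normal variable. There is a universal $C$ such that $(1-\Phi(x))^{1/2}\le C\,E(2\zeta-x)_+$ for all real $x$. This is clear for $x$ bounded above. As $x\to\infty$, the left side is at most $e^{-x^2/4}$, while the expectation is $e^{-x^2/8+o(x^2)}$. It follows that $\langle w\rangle\le(C/a)E_\zeta R_0(\tau_0-h-2a\zeta)$. By Eq.~(\ref{R0}),
\begin{equation}\label{w}
L\,E\langle w\rangle\le C(a,h).
\end{equation}

{\em Conditioning on a few directions.} The matrix $\Gamma=\langle w(\us)\,e_{\us}e_{\us}^{\top}\rangle$ depends only on $V_0$ and has trace $a^2\langle w\rangle$. Let $\mathcal V$ be the span of its $D$ leading eigenvectors, and let $P_\perp$ project on $\mathcal V^\perp$. For unit vectors $x\in\mathcal V^\perp$ we have $x^\top\Gamma x\le a^2\langle w\rangle/D$. The gradient of $R(t)$ in $g$ is $\langle e_{\us}1\{V(\us)>t\}\rangle$. By the Cauchy--Schwarz inequality,
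\[
|P_\perp\nabla R(t)|^2\le\frac{a^2\langle w\rangle}{D}\,\Big\langle\frac{1\{V(\us)>t\}}{w(\us)}\Big\rangle .
\]
From now on let $t=\tau_0+x$, with $x\in[-h,h]$ fixed. Given $V_0$, the last average has mean at most $\langle w\rangle$. Let $\mathcal G$ be generated by $V_0$ and by the projection of $g$ on $\mathcal V$. The Gaussian variance bound in the remaining directions gives
\[
E\big[(R(t)-E[R(t)\mid\mathcal G])^2\mid V_0\big]\le a^2\langle w\rangle^2/D .
\]
Taking square roots and using Eq.~(\ref{w}),
\begin{equation}\label{lln}
L\,E\big|R(t)-E[R(t)\mid\mathcal G]\big|\le a\,C(a,h)/\sqrt D .
\end{equation}

{\em Discarding states with little noise left.} Put $\eta=\sqrt\delta/2$ and $\mathcal N=\{\us:|P_\perp e_{\us}|<\eta a\}$. The ball of radius $a$ in $\mathcal V$ is covered by at most $(3/\eta)^D$ balls of radius $\eta a$. If two states of $\mathcal N$ project into the same small ball, then $|e_{\us}-e_{\us'}|^2\le8\eta^2a^2$, so their correlation is at least $1-\delta$. By flip invariance,
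\[
L\,2^{-n}|\mathcal N|\le(3/\eta)^D\,L\,2^{-n}\,\#\{c\ge1-\delta\}.
\]
By Eq.~(\ref{hyp}), we can let $D\to\infty$ so slowly that this deterministic bound tends to zero.

Let $R_{\mathcal N}(t)$ be the contribution of $\mathcal N$ to $R(t)$. For any $r>0$,
\[
R_{\mathcal N}(t)\le2^{-n}|\mathcal N|\,(\tau+r-t)_++R(\tau+r).
\]
Hence $L\,ER_{\mathcal N}(t)\le o(1)(a+r+h)+e^{-r}$. Since $r$ is arbitrary, $L\,ER_{\mathcal N}(t)\to0$.

Define $S(t)=E[R(t)-R_{\mathcal N}(t)\mid\mathcal G]$. Together with Eq.~(\ref{lln}), the last bound gives $L(R-S)(\tau_0+x)=o_P(1)$ for each $x\in[-h,h]$. Both $R$ and $S$ are monotone. Moreover, $LR$ is Lipschitz on this window with constant at most $LR(\tau_0-h-1)$, which is tight by Eq.~(\ref{key}) and the tightness of $\tau-\tau_0$. Therefore
\begin{equation}\label{unif}
\sup_{|t-\tau_0|\le h}L\,|R(t)-S(t)|=o_P(1).
\end{equation}

{\em Log-convexity.} Given $\mathcal G$, the function $S$ is a sum of terms $2^{-n}E_\zeta(\mu+\rho\zeta-t)_+$ with $\rho\ge\eta a$. Multiplied by $e^{t^2/(2\rho^2)}$, each term is a positive mixture of exponentials in $t$. So $S(t)e^{t^2/(2\eta^2a^2)}$ is a sum of log-convex functions, and is log-convex. In particular,
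\[
S(\tau+y)\,S(\tau-y)\ge e^{-y^2/(\eta a)^2}S(\tau)^2 .
\]
The points $\tau$ and $\tau\pm y$ lie in the window of Eq.~(\ref{unif}) with probability at least $1-a^2/(h-|y|)^2$. Since $Z(0)=1$ and $Z(\pm y)$ are tight, on this event
\[
Z(y)Z(-y)\ge e^{-y^2/(\eta a)^2}-o_P(1).
\]
Letting $h\to\infty$ and then $a\to\infty$ proves Eq.~(\ref{convex}).

{\em A bound on the temperature.} It remains to prove the last statement of the theorem. Let $v$ be Gaussian with variance $\sigma^2$. Return to the original units, with $T=T_L>0$ and $L\ge3$. Eq.~(\ref{key}) at $y=-T\log L$ gives $E(V(\us)-\tau+T\log L)_+\le T$. Hence
\[
E\tau\ge EV+T(\log L-1).
\]
On the other hand, $x_+\le(T/2)e^{2x/T-1}$ and $R(\tau)=T/L$. These imply $2\tau/T\le\log L-1+\log\langle e^{2V/T}\rangle$. Each $V(\us)$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. So, by Jensen's inequality,
\[
2E\tau/T\le\log L-1+2EV/T+2\sigma^2/T^2 .
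\]
Comparing the two bounds gives $T_L^2\le2\sigma^2/(\log L-1)$. Thus $(\sigma_X^2/\sigma^2)\log L\to\infty$ implies $T_L/\sigma_X\to0$, and the proof of Theorem~\ref{gauss} is complete.

\end{document}
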